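# Perfect Screening for Group Lasso in Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe screening rule encloses the dual optimum of a sparse regression problem in a ball and discards the variables that the ball proves inactive. We ask how fast such a ball can be shrunk, and whether every inactive variable can be discarded. For group Lasso the second question is delicate, because an inactive group can miss being active by a doubly exponentially small margin.

We show that the radius of a safe ball can be multiplied by $\varepsilon$ in a number of arithmetic operations polynomial in the dimensions, the logarithm of a curvature bound, and $\log\log(1/\varepsilon)$. This holds for the minimizer of any maximum of strongly convex quadratics. It needs no warm start, rank condition or strict complementarity. The proof is a reduction to linear programming, which is now known to be strongly polynomial.

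It follows that the inactive groups of any rational group Lasso instance can be found exactly in polynomially many arithmetic operations. We also prove a matching hardness result, so that perfect screening is polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by a circuit. The algorithm extends to strongly convex polynomials and decides exactly whether a family of ellipsoids has a common point.

## 1 Introduction

In a sparse regression problem most variables play no part in the solution, and one would like to know which ones. Let $y\in\mathbb R^N$ be a response vector, and let the features be divided into $G$ groups with matrices $X_g\in\mathbb R^{N\times n_g}$. For $\lambda>0$, the group Lasso [1] is

$$
\min_\beta\ \frac12\Big\|y-\sum_{g=1}^G X_g\beta_g\Big\|^2+\lambda\sum_{g=1}^G\sqrt{n_g}\,\|\beta_g\|. \tag{1}
$$

Unmarked norms are Euclidean or spectral. The Lasso is the case $n_g=1$. A group is *inactive* if it vanishes in every solution, and *active* otherwise. A screening rule is *safe* if it discards only inactive groups. We call it *perfect* if it also discards all of them.

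Safe rules were introduced by El Ghaoui, Viallon and Rabbani [2]. Wang, Wonka and Ye [3] obtained their DPP and EDPP rules by viewing the dual optimum as a projection, and they extended these rules to (1). They identified the accuracy of the dual estimate as the central difficulty. Gap safe rules [4] improve the estimate while a solver runs, and eventually discard every group whose dual constraint is slack. How long this takes depends on the smallest slack.

For the Lasso with rational data, polynomially many digits of the dual optimum suffice, and the problem can be solved exactly in polynomial time [5]. Group Lasso is different. Its dual has quadratic constraints, and the solutions of such problems can have exponential algebraic degree [6]. We shall see that a nonzero slack can be $2^{-2^{\Omega(G)}}$.

Existing methods for reaching such accuracy fall into two classes. *Global methods*, such as ellipsoid and interior-point methods, have iteration bounds proportional to $\log(1/\varepsilon)$, which is exponential here. *Local methods*, such as stabilized sequential quadratic programming [7, 8], converge quadratically even on degenerate problems. They do so only in a neighborhood that depends on the unknown solution, and their analyses do not bound the work needed to reach it.

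In this paper we obtain the doubly logarithmic rate globally. An *operation* is an exact addition, subtraction, multiplication, division or comparison. We prove the following.

* The minimizer of a maximum of $m$ quadratics on $\mathbb R^N$, with Hessians between $I$ and $\kappa I$, can be located to relative accuracy $\varepsilon$ in $\mathrm{poly}(N,m,\log\kappa,\log\log(1/\varepsilon))$ operations. The linear and constant terms may be arbitrary real numbers (Theorem 6).
* Group Lasso with rational data has a perfect screening rule that uses polynomially many operations (Theorem 10).
* On a Turing machine, perfect screening for group Lasso is polynomial-time equivalent to PosSLP (Theorem 11).

To our knowledge, no polynomial bound was known for either of the first two tasks.

Several ingredients are borrowed. We use the recent strongly polynomial algorithm for linear programming as a black box [9]. Lemma 2 adapts the folding construction of Ben-Tal and Nemirovski [10], and the linear system in Lemma 4 is a weighted version of the stabilized step of [7, 8]. Predicting vanishing variables from their recent decrease goes back to the Tapia indicators [11]. Taking long steps between a few critical scales is an idea of Vavasis and Ye [12]. Tiwari [13] combined Newton's method with root separation to compare sums of square roots. Our main additions are a Newton estimate that needs only one-sided bounds on multipliers and slacks, and a proof that extrapolating these bounds fails only polynomially often.

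Section 2 develops the algorithm that shrinks safe balls. Section 3 applies it to group Lasso and proves the hardness result. Section 4 extends it to convex polynomials. Section 5 states the limits of the results.

## 2 Safe Balls via Linear Programming

We set up the problem in Section 2.1. In Section 2.2 we derive two estimates from linear programs. In Section 2.3 we combine them with Newton steps.

### 2.1 Basics

Let $q_1,\dots,q_m$ be quadratic functions on $\mathbb R^N$ whose Hessians satisfy $I\preceq Q_g\preceq\kappa I$, where $\kappa$ is given. We study

$$
\min_\theta\ h(\theta),\qquad h(\theta)=\max_g q_g(\theta). \tag{2}
$$

Let $\theta^*$ be the minimizer and $h^*=h(\theta^*)$. A ball $B(c,\delta)$ is *safe* if it contains $\theta^*$.

Write $q(\theta)$ for the vector of values $q_g(\theta)$, and $J(\theta)$ for the $N\times m$ matrix with columns $\nabla q_g(\theta)$. Put $J^*=J(\theta^*)$. For $\eta$ in the probability simplex $\Delta\subset\mathbb R^m$, let $Q(\eta)=\sum_g\eta_gQ_g$. Then

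$$
I\preceq Q(\eta)\preceq\kappa I,\qquad J^*\eta=J(c)\eta+Q(\eta)(\theta^*-c). \tag{3}
$$

The *slacks* are $s_g=h^*-q_g(\theta^*)\ge0$. The set of *optimal multipliers* is

$$
\mathcal M=\{\eta\in\Delta:\ J^*\eta=0,\ s^T\eta=0\}.
$$

It is nonempty because $0\in\partial h(\theta^*)$. Throughout, $K=7mN\kappa^2$, logarithms are to base 2, and vector inequalities hold entrywise.

The following theorem is due to OpenAI (2026). A version with an explicit operation count is given in [9].

**Theorem 1** ([9]). *There is a deterministic algorithm that, given a linear program with real coefficients, finds an optimal solution or reports that none exists. Its number of operations is polynomial in the numbers of variables and constraints.*

The rest of this section is a self-contained reduction to linear programs (LPs). It has three steps.

**Step 1.** From a safe ball, derive upper bounds on the multipliers and the slacks.

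**Step 2.** Show that a correct guess of much smaller bounds leads to a much smaller ball.

**Step 3.** Guess that any bound that has just fallen will keep falling, and count the wrong guesses.

### 2.2 Fundamental Estimates

The first routine checks a proposed ball and shrinks it by a moderate factor. Because of this check, a wrong guess can never produce an unsafe ball.

**Lemma 2.** *For $\rho>0$ and $0<\gamma\le1$, there is a routine $\mathrm{Test}(c,\rho,\gamma)$ that either rejects or returns a safe ball of radius $\gamma\rho$. It does not reject if $B(c,\rho)$ is safe. It solves one LP with $O(mN\log(2N\kappa/\gamma))$ variables and constraints.*

*Proof.* On $[-1,1]$ define $\varphi_0=0$ and

$$
\varphi_{j+1}(t)=\min_{|t|\le u\le1}\Big\{u-\tfrac14+\tfrac14\varphi_j(2u-1)\Big\}.
$$

Since $u^2=u-\frac14+\frac14(2u-1)^2$, induction gives $t^2-4^{-j}\le\varphi_j(t)\le t^2$. Unrolling the recursion expresses $\varphi_j(t)$ as the value of an LP with $j$ auxiliary variables.

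Use an $LDL^T$ factorization to write $Q_g=\sum_{i=1}^N\alpha_{gi}v_{gi}v_{gi}^T$ with $\alpha_{gi}>0$ and $\|v_{gi}\|_1=1$. Since $\|v_{gi}\|^2\ge1/N$, taking traces gives $\sum_i\alpha_{gi}\le N^2\kappa$. On the cube $C=c+4\rho[-1,1]^N$ we have

$$
q_g(c+4\rho d)=q_g(c)+4\rho\nabla q_g(c)^Td+8\rho^2\sum_i\alpha_{gi}(v_{gi}^Td)^2 .
$$

Replace each square by $\varphi_j$, where $j$ is the least integer with $4^j\ge16N^2\kappa/\gamma^2$. This lowers $h$ by at most $\gamma^2\rho^2/2$ on $C$. Minimizing the new function over $C$ is an LP of the stated size. Let $c'$ be its solution.

If $\theta_C$ minimizes $h$ on $C$, strong convexity gives

$$
\tfrac12\|c'-\theta_C\|^2\le h(c')-h(\theta_C)\le\tfrac12\gamma^2\rho^2 .
$$

The routine returns $B(c',\gamma\rho)$ if $\|c'-c\|\le2\rho$, and rejects otherwise.

If it returns a ball, then $\|\theta_C-c\|\le3\rho$. So $\theta_C$ is interior to $C$, hence equal to $\theta^*$, and the ball is safe. Conversely, if $B(c,\rho)$ is safe, then $\theta_C=\theta^*$ and $\|c'-c\|\le2\rho$. ∎

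The second routine carries out Step 1.

**Lemma 3.** *Given a safe ball $B(c,\delta)$, we can compute $\bar a\in(0,1]^m$ with the following properties by solving $m+1$ LPs with $O(m+N)$ variables and constraints.*

1. *Every $\eta^*\in\mathcal M$ satisfies $\eta^*\le\bar a$.*
2. *For each $g$, there is $\eta\in\Delta$ with $\eta_g=\bar a_g$ and $s^T\eta+\delta\|J^*\eta\|\le K\delta^2$. In particular, $\bar a_gs_g\le K\delta^2$.*

*Proof.* For $\eta\in\Delta$ let

$$
\psi(\eta)=\eta^Tq(c)-2\delta\|J(c)\eta\|_1 .
$$

This is the minimum, over the cube $c+2\delta[-1,1]^N$, of the linearization of $\eta^Tq$ at $c$. On this cube the linearization lies below $\eta^Tq$, by at most $2\kappa N\delta^2$.

If $\eta^*\in\mathcal M$, then $\eta^{*T}q\ge h^*$ everywhere, so $\psi(\eta^*)\ge h^*-2\kappa N\delta^2$.

The cube contains $B(\theta^*,\delta)$. Evaluate $\eta^Tq$ at $\theta^*$, and at distance $\delta$ from $\theta^*$ in the direction $-J^*\eta$. For every $\eta\in\Delta$ this gives

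$$
\psi(\eta)\le h^*,\qquad \psi(\eta)\le h^*-s^T\eta-\delta\|J^*\eta\|+\kappa\delta^2/2 .
$$

Compute $\psi_{\max}=\max_\Delta\psi$, and consider the polytope

$$
\Lambda=\{\eta\in\Delta:\ \psi(\eta)\ge\psi_{\max}-2\kappa N\delta^2\}.
$$

It contains $\mathcal M$. Each of its points has $\psi(\eta)\ge h^*-4\kappa N\delta^2$, and hence $s^T\eta+\delta\|J^*\eta\|\le5\kappa N\delta^2\le K\delta^2$.

Set $\bar a_g=\max_\Lambda\eta_g$. This is positive because $\Lambda$ contains a neighborhood in $\Delta$ of any maximizer of $\psi$. ∎

### 2.3 Enhanced Estimates

Repeating Lemma 2 gives only linear convergence. The next definition describes the extra information that lets us go faster.

**Definition.** A vector $w\in(0,1]^m$ is *$\tau$-accurate* if $\eta^*\le w$ for some $\eta^*\in\mathcal M$, and $w_gs_g\le\tau^2$ for every $g$.

Both conditions are one-sided. An accurate vector need not be close to any multiplier, and it need not reveal which slacks are zero.

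#### 2.3.1 Improving a Ball via a Weighted Newton Step

Given $w$, define

$$
W=\mathrm{diag}(w),\qquad P=I-\frac{ww^T}{\|w\|^2},\qquad A^*=J^*WP .
$$

Let $B(c,\rho)$ be safe and let $0<t\le1$. The *Newton step* first solves an LP to find

$$
\eta\in\Delta,\qquad \eta\le w,\qquad \|J(c)\eta\|_\infty\le\kappa\rho. \tag{4}
$$

With $H=Q(\eta)$, $A=J(c)WP$ and $\sigma=\rho/t$, it then solves the linear system

$$
H\hat d+J(c)\eta+A\hat x=0,\qquad A^T\hat d+PWq(c)-\sigma^2\hat x=0. \tag{5}
$$

This system has a unique solution, since $H+\sigma^{-2}AA^T\succ0$.

**Lemma 4.** *Suppose that $w$ is $\tau$-accurate and $\tau\le\rho$. Then (4) is feasible. If moreover $A^*$ has no singular value in the open interval $(\rho t,\rho/t^2)$, then*

$$
\|c+\hat d-\theta^*\|\le K\rho t .
$$

*Proof.* Choose $\eta^*\in\mathcal M$ with $\eta^*\le w$. By (3), it satisfies (4).

Let $d=\theta^*-c$. We construct a vector that, together with $d$, nearly solves (5).

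By (3) and (4),

$$
J^*\eta=J(c)\eta+Hd,\qquad \|J^*\eta\|\le2\sqrt N\kappa\rho .
$$

Put $x=W^{-1}(\eta-\eta^*)$. Then $\|x\|_\infty\le1$ and $w^Tx=0$. Hence $Px=x$ and $A^*x=J^*\eta$.

Write $x=x_1+x_2$, where $x_1$ is the projection of $x$ onto the right singular vectors of $A^*$ with singular value at least $\rho/t^2$. The other singular values are at most $\rho t$. Since $A^*x_1$ and $A^*x_2$ are orthogonal,

$$
\|x_1\|\le2\sqrt N\kappa t^2,\qquad \|A^*x_2\|\le\sqrt m\,\rho t. \tag{6}
$$

Substitute $(d,-x_1)$ for $(\hat d,\hat x)$ in (5). The residual of the first equation is

$$
\xi_1=J^*\eta-Ax_1=A^*x_2+(A^*-A)x_1 .
$$

Each column of $J^*-J(c)$ has norm at most $\kappa\rho$, so $\|A^*-A\|\le\sqrt m\,\kappa\rho$. By (6),

$$
\|\xi_1\|\le3\sqrt{mN}\,\kappa^2\rho t .
$$

For the second equation, use the exact expansion

$$
q_g(c)+\nabla q_g(c)^Td=h^*-s_g-\tfrac12d^TQ_gd .
$$

Multiplication by $PW$ removes the common term $h^*$, because $PW\mathbf 1=Pw=0$. Therefore

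$$
\|A^Td+PWq(c)\|\le\sqrt m\,(\tau^2+\kappa\rho^2/2).
$$

By (6), $\sigma^2\|x_1\|\le2\sqrt N\kappa\rho^2$. So the second residual satisfies $\|\xi_2\|\le4\sqrt{mN}\,\kappa\rho^2$.

Finally, let $u=d-\hat d$ and $v=-x_1-\hat x$. Then $Hu+Av=\xi_1$ and $A^Tu-\sigma^2v=\xi_2$. It follows that

$$
\|u\|^2+\sigma^2\|v\|^2\le u^THu+\sigma^2\|v\|^2=u^T\xi_1-v^T\xi_2 .
$$

The Cauchy–Schwarz inequality gives

$$
\|u\|\le\|\xi_1\|+\|\xi_2\|/\sigma\le7\sqrt{mN}\,\kappa^2\rho t\le K\rho t. \qquad ∎
$$

#### 2.3.2 Improving a Ball via Repeated Newton Steps

While $w$ is fixed, so is $A^*$. We do not know its singular values, but at most $N$ of them are nonzero. Lemma 4 moves quickly between them, and Lemma 2 moves past each one.

**Lemma 5.** *Let $B(c,\delta)$ be safe, let $k\ge1$ be an integer, and let $2^{-2^k}\delta\le\tau<\delta$. There is a routine $\mathrm{Jump}(c,\delta,w,\tau)$ that solves $O(Nk^2)$ LPs and either fails or returns a safe ball of radius $\tau$. It does not fail if $w$ is $\tau$-accurate.*

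*Proof.* The routine maintains a safe ball $B(c,\rho)$, starting with $\rho=\delta$. One round consists of the following.

1. Call $\mathrm{Test}(c,\rho,1/2)$.
2. For each $t=2^{-2^j}$ with $0\le j\le k$, compute the Newton step and call $\mathrm{Test}(c+\hat d,K\rho t,1/K)$.
3. Keep the smallest ball returned.

As soon as $\rho\le\tau$, the routine returns $B(c,\tau)$. It fails if (4) is infeasible, or if it has not finished after $(N+1)(8k+10)$ rounds. Safety follows from Lemma 2.

Suppose that $w$ is $\tau$-accurate. Measure progress by $z=\log(\delta/\rho)$, with target $Z=\log(\delta/\tau)\le2^k$. In $[0,Z]$, mark both endpoints and every point $\log(\delta/\sigma_i)$, where $\sigma_i$ is a nonzero singular value of $A^*$. The marks divide $[0,Z]$ into at most $N+1$ intervals.

Let $D$ be the distance from $z$ to the nearest mark. Then no singular value lies in $(2^{-D}\rho,2^D\rho)$. If $D\ge2$, choose $j$ with $D/4<2^j\le D/2$. Lemma 4 applies with $t=2^{-2^j}$, so the corresponding test returns a ball of radius $\rho t$. The first test always halves the radius. Thus each round increases $z$ by at least

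$$
\max\{1,D/4\}\ge(D+1)/5 .
$$

While $z$ stays in the first half of an interval, each round multiplies $D+1$ by at least $6/5$. While it stays in the second half, each round multiplies $D+1$ by at most $4/5$. Since $1\le D+1\le2^{k+1}$, at most $4k+5$ rounds begin in each half. The routine therefore finishes within its limit. ∎

#### 2.3.3 The Proposed Algorithm

It remains to find accurate vectors. We keep upper bounds $a_g$ on the multipliers and $b_g=K\delta^2/a_g$ on the slacks. When the radius is multiplied by $r$, the product $a_gb_g$ is multiplied by $r^2$. So at least one of the two bounds is multiplied by $r$ or less. We guess that this bound is still far above the quantity it bounds.

**Algorithm.** The input is a safe ball $B(c,\delta_0)$ and an integer $k\ge1$. Set $\delta=\delta_0$, and let $a$ be the vector given by Lemma 3. While $\delta>2^{-2^k}\delta_0$, do the following.

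1. Except in the first iteration, call $\mathrm{Jump}(c,\delta,w,r^2\delta)$. In the first iteration, or if Jump fails, call $\mathrm{Test}(c,\delta,1/K)$. Let $B(c',\delta')$ be the resulting ball, and set $r=\delta'/\delta$.
2. Apply Lemma 3 to the new ball to obtain $\bar a$, and set $a'_g=\min\{a_g,\max\{\bar a_g,r^2a_g\}\}$.
3. Set $w_g=r^4a'_g/K$ if $a'_g<ra_g$, and $w_g=a'_g$ otherwise.
4. Replace $(c,\delta,a)$ by $(c',\delta',a')$.

**Theorem 6.** *The algorithm returns a safe ball of radius at most $2^{-2^k}\delta_0$. It solves $O(m(m+N)k^4)$ LPs, each with $O(mN\log(2mN\kappa))$ variables and constraints. With Theorem 1, it uses $\mathrm{poly}(N,m,\log\kappa,k)$ operations in total.*

*Proof.* All balls are safe by Lemmas 2 and 5. Fix $\eta^*\in\mathcal M$.

*The bounds are valid and monotone.* We claim that at all times

$$
\eta_g^*\le a_g,\qquad s_g\le b_g:=K\delta^2/a_g, \tag{7}
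$$

and that neither $a_g$ nor $b_g$ ever increases. Initially, (7) is Lemma 3. In an update, $a'_g\ge\min\{a_g,\bar a_g\}\ge\eta_g^*$, and

$$
a'_gs_g\le\max\{\bar a_gs_g,\ r^2a_gs_g\}\le K\delta'^2 .
$$

Monotonicity follows from $r^2a_g\le a'_g\le a_g$.

*Few jumps succeed in a row.* Put $T=\log(1/r)$. We always have $r\le1/K$, so $T\ge1$. Whenever Jump is called, the stopping condition has not been met, so $T<2^k$. Lemma 5 therefore applies with $k+1$ in place of $k$. A successful jump doubles $T$, so at most $k$ jumps succeed in a row.

*Few jumps fail.* Consider a failed call. Let $a,b$ be the current bounds, and let $a^-,b^-$ be the bounds one iteration earlier. By Lemma 5, $w$ is not $r^2\delta$-accurate. So for some $g$, either $\eta_g^*>w_g$ or $w_gs_g>r^4\delta^2$. There are two cases.

If $a_g<ra_g^-$, then $w_g=r^4a_g/K$, and (7) gives $w_gs_g\le r^4\delta^2$. Hence

$$
\eta_g^*>r^4a_g/K\ge r^5a_g .
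$$

If $a_g\ge ra_g^-$, then $b_g\le rb_g^-$ and $w_g=a_g\ge\eta_g^*$. Hence

$$
s_g>r^4\delta^2/a_g=r^4b_g/K\ge r^5b_g .
$$

In both cases, one of the $2m$ bounds has just fallen by a factor of at least $2^T$. It is now within a factor $2^{5T}$ of the fixed positive number that it bounds. Charge the failure to this bound.

For that bound, let $\alpha\ge0$ be the logarithm of its ratio to the number it bounds. By monotonicity, $\alpha$ never increases. At a charge, $\alpha<5T$ and the previous value satisfies $\alpha^-\ge\alpha+T$. Since $T\ge1$,

$$
\alpha+1\le6T<6\cdot2^k,\qquad \alpha+1\le\tfrac67(\alpha^-+1).
$$

So each bound is charged $O(k)$ times, and there are $O(mk)$ failures.

The algorithm therefore runs for $O(mk^2)$ iterations. Each solves $O(Nk^2+m)$ LPs and does a polynomial amount of linear algebra. The numbers $2^{-2^j}$ are computed by repeated squaring. ∎

**Remark 1.** The dependence on $k$ is optimal up to a polynomial. On a fixed rational instance, $j$ operations produce only rationals with $2^{O(j)}$ bits. If $\theta^*$ has an irrational coordinate, Liouville's inequality then forces an error of at least $2^{-2^{O(j)}}$.

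## 3 Perfect Screening for Group Lasso

We first write the dual of (1) in the form (2). We then give the perfect rule and the matching hardness result.

### 3.1 Basics

We use the dual problem and optimality conditions given in [3, Section 3.1]. The dual optimum $\theta^*$ is the projection of $y/\lambda$ onto

$$
\{\theta:\ \|X_g^T\theta\|^2\le n_g,\ g=1,\dots,G\}.
$$

A vector $\beta$ solves (1) if and only if $y-\sum_gX_g\beta_g=\lambda\theta^*$, and $X_g^T\theta^*=\sqrt{n_g}\,\beta_g/\|\beta_g\|$ whenever $\beta_g\ne0$.

Let $R=1+\|y\|^2/\lambda^2$, and define $m=G+1$ quadratics by

$$
q_0(\theta)=\tfrac12\|\theta-y/\lambda\|^2,\qquad q_g(\theta)=q_0(\theta)+\tfrac R2\big(\|X_g^T\theta\|^2-n_g\big). \tag{8}
$$

Their Hessians lie between $I$ and $\kappa I$, where $\kappa=1+R\max_g\|X_g\|_F^2$.

**Lemma 7.** *The dual optimum minimizes the maximum of the quadratics (8). A group $g$ is active if and only if $\eta_g>0$ for some $\eta\in\mathcal M$.*

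*Proof.* By the optimality conditions, the solutions of (1) are exactly the vectors $\beta_g=\lambda\nu_gX_g^T\theta^*$ for which

$$
\nu\ge0,\qquad \nu_g\big(\|X_g^T\theta^*\|^2-n_g\big)=0,\qquad y/\lambda-\theta^*=\sum_g\nu_gX_gX_g^T\theta^*. \tag{9}
$$

Here $\beta_g\ne0$ if and only if $\nu_g>0$. Taking the inner product of the last equation with $\theta^*$ gives

$$
\sum_g\nu_gn_g=\langle y/\lambda-\theta^*,\theta^*\rangle\le\tfrac14\|y/\lambda\|^2<R .
$$

So $\eta_g=\nu_g/R$ and $\eta_0=1-\sum_{g\ge1}\eta_g$ define a point of $\Delta$. It is supported on quadratics that attain the maximum at $\theta^*$, and $J(\theta^*)\eta=0$. Since (1) has a solution, $\theta^*$ minimizes $h$, and every such $\eta$ lies in $\mathcal M$.

Conversely, any $\eta\in\mathcal M$ gives a solution $\nu_g=R\eta_g$ of (9). ∎

The dual feasible set contains $0$, so $\|\theta^*\|\le\|y\|/\lambda\le R$. We can therefore apply Theorem 6 to $B(0,R)$.

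**Corollary 8.** *For any real data, a ball of radius $2^{-2^k}R$ containing the dual optimum of (1) can be computed in a number of operations polynomial in $N$, $\sum_gn_g$, $\log\kappa$ and $k$.*

The number $\kappa$ depends only on $\|y\|/\lambda$ and the norms of the groups. It does not depend on the rank of the design, its correlations, or any margin.

### 3.2 The Perfect Rule

A ball test alone cannot be perfect, because an inactive group may have a tight dual constraint. We use the multiplier bounds of Lemma 3 instead. The threshold comes from the following standard separation bound.

**Lemma 9.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, and let $S\subset\mathbb R$ be defined by an existential formula with at most $L$ variables and $L$ polynomials. Suppose that each polynomial has degree at most $L$ and integer coefficients of at most $L$ bits. Then every nonzero boundary point of $S$ has absolute value at least $2^{-2^{L^C}}$.*

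*Proof.* Quantifier elimination [14] describes $S$ by the signs of univariate integer polynomials whose degrees and coefficient lengths are $L^{O(L)}$. A boundary point is a root of one of these polynomials that is not identically zero. Cauchy's root bound gives the claim. ∎

**Theorem 10 (Perfect rule).** *There are polynomials $k_1(L)$ and $k(L)$ with the following property. Let (1) have rational data of total length $L$. Compute the ball of Corollary 8 with $k=k(L)$, and compute $\bar a$ from it by Lemma 3. Then*

$$
\text{group } g \text{ is inactive}\iff \bar a_g<2^{-2^{k_1(L)}} .
$$

*The whole rule uses $\mathrm{poly}(L)$ operations.*

*Proof.* The pair $(\theta^*,h^*)$ is the unique pair $(\theta,v)$ for which some $\eta\in\Delta$ satisfies

$$
J(\theta)\eta=0,\qquad q_g(\theta)\le v,\qquad \eta_g(v-q_g(\theta))=0\quad\text{for all } g. \tag{10}
$$

The vectors $\eta$ that occur are exactly those of $\mathcal M$. Apply Lemma 9 to the compact set $\{\eta_g:\eta\in\mathcal M\}$. Its maximum is either $0$ or at least $\gamma=2^{-2^{k_1}}$, for a polynomial $k_1$. By Lemmas 3 and 7, every active group has $\bar a_g\ge\gamma$.

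Now let $g$ be inactive. The function $E(\eta)=s^T\eta+\|J^*\eta\|^2$ is nonnegative on $\Delta$ and vanishes exactly on $\mathcal M$. By compactness,

$$
E_g=\min\{E(\eta):\ \eta\in\Delta,\ \eta_g\ge\gamma\}>0 .
$$

The number $\gamma$ can be defined by $k_1$ squarings of $1/2$, using $k_1$ extra variables. Together with (10), this describes the set being minimized by an existential formula of polynomial size. Lemma 9 gives $E_g\ge2^{-2^{k_2}}$ for a polynomial $k_2$.

Choose the polynomial $k$ so that the radius $\delta=2^{-2^k}R$ satisfies $2K^2\delta^2<2^{-2^{k_2}}$. This is possible because $R$ and $K$ are at most $2^{\mathrm{poly}(L)}$. By Lemma 3, some $\eta\in\Delta$ has $\eta_g=\bar a_g$ and $E(\eta)\le2K^2\delta^2<E_g$. Hence $\bar a_g<\gamma$. ∎

The solution set of (1) is convex. The groups that the rule keeps therefore form the support of a single solution.

### 3.3 A Matching Hardness Result

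In the problem PosSLP we are given a circuit with gates $+,-,\times$ and input $1$, and we must decide whether its value is positive. Allender et al. [15] proved that a language can be decided in polynomially many exact operations, with rational constants only, if and only if it lies in $\mathrm P^{\mathrm{PosSLP}}$. Tarasov and Vyalyi [16] reduced PosSLP to semidefinite feasibility. We show that group Lasso already captures it.

**Theorem 11.** *Deciding whether a given group of a rational instance of (1) is active is polynomial-time Turing equivalent to PosSLP. It is PosSLP-hard under many-one reductions, even when $\lambda=1$ and all groups have at most five features.*

*Proof.* Membership in $\mathrm P^{\mathrm{PosSLP}}$ follows from Theorem 10 and [15]. For hardness, replace the value $a$ of the circuit by $2a-1$. The value is now nonzero and the answer is unchanged.

*Making the numbers small.* Fix a rational $\omega\in(0,1/2]$, to be chosen below. Represent the value of each gate as a fraction with positive denominator, starting from $1=\omega/\omega$. The usual rules for fractions give a sequence

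$$
z_0=\omega,\qquad z_i=z_az_b+\epsilon_iz_cz_d\quad(1\le i\le n).
$$

Here $\epsilon_i\in\{-1,0,1\}$, the indices $a,b,c,d<i$ depend on $i$, and $n$ is linear in the size of the circuit. We arrange that $z_n$ is the final numerator, so that it has the sign of the output. Since $2\omega^2\le\omega$, induction gives $|z_i|\le\omega$.

*Encoding the sequence.* Use coordinates $\theta=(\theta_0,\zeta_1,\dots,\zeta_n,u_1,\dots,u_n)$, and let $\zeta_0$ stand for $\omega\theta_0$. Impose $\theta_0^2\le1$ and, for each $i$, the two constraints

$$
(2u_i)^2+(\theta_0\pm\zeta_i)^2+(\zeta_a\mp\zeta_b)^2+(\epsilon_i\zeta_c\mp\zeta_d)^2\le5. \tag{11}
$$

The constraint on $\theta_0$ is the dual constraint of a group with one feature. Each constraint in (11) is that of a group with five features, the fifth being zero.

The two left-hand sides in (11) differ by $4(\theta_0\zeta_i-\zeta_a\zeta_b-\epsilon_i\zeta_c\zeta_d)$. So for small $\omega$, all $2n+1$ constraints are tight at a point $\theta^\circ$ with

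$$
\theta_0=1,\qquad \zeta_i=z_i,\qquad u_i=1+O(\omega).
$$

Let $V^\circ$ be the square matrix with columns $X_gX_g^T\theta^\circ$. Up to $O(\omega)$ in each entry, it equals the matrix $V$ whose columns are

$$
e_{\theta_0}\qquad\text{and}\qquad e_{\theta_0}\pm e_{\zeta_i}+4e_{u_i},
$$

where the $e$'s are coordinate vectors. The matrix $V$ is invertible, and the entries of $V^{-1}$ are at most $1$ in absolute value.

Let $\bar\theta$ have $\theta_0=u_i=1$ and $\zeta_i=0$. Set $\lambda=1$ and $y=\bar\theta+V\mathbf 1$. Take $\omega=1/(C_0n^3)$ for a large absolute integer $C_0$. Then $V^\circ$ is invertible with $\|(V^\circ)^{-1}\|=O(n)$, and $\nu=(V^\circ)^{-1}(y-\theta^\circ)$ satisfies

$$
\|\nu-\mathbf 1\|=\big\|(V^\circ)^{-1}\big(\bar\theta-\theta^\circ+(V-V^\circ)\mathbf 1\big)\big\|=O(n^3\omega)<1 .
$$

So $y-\theta^\circ$ is a positive combination of the normals of the tight constraints. Hence $\theta^\circ$ is the dual optimum.

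*Reading the sign.* Add one more group, with a single feature and dual constraint $(\theta_0+\zeta_n)^2\le1$.

If $z_n<0$, then $\theta^\circ$ satisfies this constraint strictly. It remains the dual optimum, and the new group is inactive.

If $z_n>0$, then $\theta^\circ$ violates the constraint. A solution that vanished on the new group would also solve the old problem, so its residual would be $\theta^\circ$. This contradicts dual feasibility. The new group is therefore active. ∎

**Remark 2.** Take $z_i=z_{i-1}^2$ for $i<n$, and $z_n=z_{n-1}^2-z_{n-1}z_{n-2}$. The last group is then inactive, with slack $2^{-2^{\Omega(G)}}$. This is the example announced in the introduction.

## 4 Extensions to Convex Polynomials

Theorem 6 can serve as the inner solver in sequential quadratically constrained quadratic programming [17]. This removes the restriction to quadratics. Below, a polynomial is given as a list of monomials with rational coefficients and unary exponents.

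**Theorem 12.** *Let $f_1,\dots,f_m$ and $p$ be polynomials of total length $L$. Suppose that $\nabla^2f_g\succeq I$ everywhere for each $g$, and let $\theta^*$ minimize $f=\max_gf_g$. Then the sign of $p(\theta^*)$ can be computed in $\mathrm{poly}(L)$ operations.*

*Proof.* Strong convexity and $f(\theta^*)\le f(0)$ give $\|\theta^*\|\le2^{\mathrm{poly}(L)}$. So we can compute $\kappa=2^{\mathrm{poly}(L)}$ that bounds the norms and Lipschitz constants of all the Hessians on $B(\theta^*,1)$. The ellipsoid method [18] finds, in polynomial time, a safe ball $B(c,\delta)$ with $\delta=2^{-j}\le1/(256\kappa^2)$.

Let $q_g$ be the second-order Taylor polynomial of $f_g$ at $c$, and let $h=\max_gq_g$. On $B(\theta^*,\delta)$ we have $|h(\theta)-f(\theta)|\le\kappa\|\theta-c\|^3/6$. Put $\rho=\delta^{5/4}/2$. Whenever $\|\theta-\theta^*\|=\rho$,

$$
h(\theta)-h(\theta^*)\ge\tfrac12\rho^2-\tfrac32\kappa\delta^3>0 .
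$$

By convexity, the minimizer of $h$ lies in $B(\theta^*,\rho)\subset B(c,2\delta)$. Theorem 6, with $k=O(\log j)$, locates it to within $\delta^2\le\rho$. The resulting point is within $2\rho\le2^{-\lfloor5j/4\rfloor}$ of $\theta^*$.

Each repetition multiplies $j$ by at least $9/8$. So any prescribed accuracy $2^{-2^{\mathrm{poly}(L)}}$ is reached in polynomially many operations.

The point $\theta^*$ is defined by (10) with $f_g$ in place of $q_g$. By Lemma 9, $p(\theta^*)$ is either zero or at least $2^{-2^{\mathrm{poly}(L)}}$ in absolute value. Since $p$ is $2^{\mathrm{poly}(L)}$-Lipschitz on $B(\theta^*,1)$, a sufficiently accurate center determines the sign. ∎

**Corollary 13.** *Whether finitely many ellipsoids, given by rational positive definite quadratic inequalities, have a common point can be decided in polynomially many operations. Both the dimension and the number of ellipsoids are part of the input.*

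*Proof.* Scale each inequality $f_g\le0$ so that its Hessian dominates $I$. A factor of polynomial length suffices. The ellipsoids meet if and only if $f_g(\theta^*)\le0$ for all $g$. ∎

## 5 Conclusion

For every design, a safe ball for group Lasso can be shrunk doubly exponentially at polynomial arithmetic cost. This gives a rule that discards all inactive groups and no others. It also determines the complexity of perfect screening: the task is solvable in polynomial time on a Turing machine if and only if PosSLP is.

The results have two limits. First, they count exact operations on numbers that may have exponentially many digits, and the polynomial bounds are large. We make no claim of a practical speedup. Second, the bound in Theorem 6 depends on $\log\kappa$. It therefore does not cover problems without uniform curvature, such as group basis pursuit or general second-order cone programs. Replacing $\log\kappa$ by $\log\log\kappa$ would extend the exact algorithm to all convex quadratically constrained programs, and we have not been able to do so.
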